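\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent\textbf{#1}\hspace{0.3em}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\newcommand{\SCU}{\mathit{SCU}}
\newcommand{\E}{\mathrm{E}}

\title{Is the Latency of a Single-CAS Retry Loop Just a Birthday Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many lock-free algorithms run a preamble of $q$ steps, and then repeatedly scan $s$ registers and try to update one of them, $R$, by compare-and-swap. Alistarh, Censor-Hillel and Shavit state that, when $n$ processes are scheduled uniformly at random and values of $R$ never repeat, the system completes an operation every $O(q+s\sqrt n)$ steps on average, and each process completes one $n$ times less often. Their analysis uses Markov chain lifting and an iterated balls-into-bins game.

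We give a one-page proof, with explicit constants and for all $q$, $s$ and $n$, in the setting that their analysis describes: $R$ is the last register scanned, which is automatic for $s=1$. The proof consists of a count of steps and one use of the birthday paradox.

The condition on the scan is missing from the original statement, and we show that it is necessary. For each fixed $s\ge2$, the $O(q+s\sqrt n)$ bound is false if $R$ is read in any other position. When $R$ is read first, as in the original pseudocode, the system latency is $\Theta(q+s\,n^{s/(s+1)})$.
\end{abstract}

\section{Introduction}

A lock-free algorithm allows an adversarial scheduler to starve a process forever, but starvation is seldom seen in practice. To explain this, Alistarh, Censor-Hillel and Shavit~\cite{ACS} replaced the adversary by a scheduler that picks a uniformly random process at each step. They studied the class $\SCU(q,s)$, in which an operation runs a preamble of $q$ steps and then a retry loop. An iteration of the loop scans $s$ registers and applies a compare-and-swap (CAS) to one of them, $R$, whose values never repeat.

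Their main result~\cite[Theorem~4]{ACS}\footnote{Our numbering, and our comments on the text of~\cite{ACS}, refer to arXiv:1311.3200v2.} bounds the \emph{system latency}, the average number of steps between completed operations, by $O(q+s\sqrt n)$. The \emph{individual latency}, the same average for the operations of one process, is $n$ times larger. The proof relates two Markov chains by a lifting. It then cuts the execution into phases, and uses concentration bounds to show that few phases start with too few processes about to read. The resulting $\sqrt n$ looks like a plain birthday bound, so it is natural to ask whether the birthday paradox alone is enough.

\paragraph{Contribution.}
We show that it is. Call the steps of a process from its read of $R$ through its CAS an \emph{attempt}, and let $k$ be their number. During every attempt some operation completes, since a CAS fails only if another has succeeded. Now start the system in its stationary distribution, and consider the first process to be scheduled $k$ times. Its identity depends only on the future schedule, so it is as likely as any fixed process to be at the start of an attempt. If it is, then an operation completes by the time of this $k$-fold repeat. This bounds the number of attempts per completed operation, and counting steps gives the latency. We never need to know how the number of processes about to read is distributed.

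When $R$ is scanned last, so that $k=2$, the system latency is therefore at most $q+3(s+1)(\sqrt n+2)$, and the individual latency is exactly $n$ times the system latency (Theorem~\ref{thm:main}). No phases, liftings or concentration bounds are used.

The position of $R$ in the scan needs comment. The pseudocode of~\cite{ACS} reads $R$ first, and the text says that the order does not matter. However, the passage from $s=1$ to general $s$ in~\cite[Section~6.3]{ACS} assumes that a process can be affected by other processes only when its next step is a CAS. This is precisely the case $k=2$. \emph{Read as a claim about all scan orders, or about the printed one, the theorem is false for $s\ge2$.} For fixed $s$, we show that the system latency is $\Theta(q+n^{1-1/k})$ (Theorem~\ref{thm:general}). Hence Theorem~\ref{thm:main} covers every scan order for which the stated bound is true. For the printed order we prove the correct bound, $\Theta(q+s\,n^{s/(s+1)})$, with absolute constants (Theorem~\ref{thm:first}).

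\paragraph{Related work.}
The model, the use of stationary probabilities to compute latencies, and the appeal to symmetry between processes all come from~\cite{ACS}. The birthday paradox appears there too, in the bound on the length of a phase and in the analysis of a counter. What we add is the independence argument of Lemma~\ref{lem:birthday} which, with the count in Lemma~\ref{lem:count}, replaces the analysis of phases and the separate treatment of the preamble.

The closest later work is by Alistarh, Sauerwald and Vojnovi\'c~\cite{ASV}. They analyze the balls-into-bins game for an arbitrary scheduling distribution $\mathbf p$, and obtain system latency $\Theta(1/\|\mathbf p\|_2)$; we treat only the uniform scheduler. Atalar, Renaud-Goud and Tsigas~\cite{ART} study the throughput of retry loops in a model that includes hardware conflicts. Bender et al.~\cite{Bender} design contention-tolerant primitives for a different stochastic scheduler, and remark that the birthday paradox limits parallelism in the model of~\cite{ACS}. The waiting time for a $k$-fold repeat was analyzed by Klamkin and Newman~\cite{KN}, and the Poisson embedding in Section~\ref{sec:first} is a standard tool for such problems~\cite{Holst}.

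\paragraph{Roadmap.}
Sections~\ref{sec:model}--\ref{sec:class} give the model, a textbook fact on Markov chains, and the class of algorithms. Section~\ref{sec:analysis} contains the whole proof of the main theorem. Section~\ref{sec:orders}, which that proof does not use, treats the other scan orders.

\section{System Model}
\label{sec:model}

\paragraph{Processes and Scheduler.}
Processes $p_1,\dots,p_n$ share registers that support atomic reads, writes and CAS. The operation $\mathrm{CAS}(R,v,v')$ \emph{succeeds}, and writes $v'$, if $R$ holds $v$; otherwise it fails and has no effect. A \emph{step} is one shared-memory access. The \emph{uniform stochastic scheduler} gives each step to a uniformly random process, independently of the past. Each process calls the same method over and over. We assume that no process crashes, except in Corollary~\ref{cor:crash}.

\paragraph{Complexity Measures.}
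Let $T_j$ be the step at which the $j$th method call of the system returns. The \emph{system latency} is $W=\lim_{j\to\infty}T_j/j$. The \emph{individual latency} $W_i$ is defined in the same way, counting only the calls of $p_i$. We will see that these limits are almost surely constants, and equal the expected gaps between returns in the stationary distribution, which are the quantities bounded in~\cite{ACS}.

\section{Background on Markov Chains}
\label{sec:background}

We use the ergodic theorem and Kac's return-time formula in the following form. It is the usual statement for irreducible chains~\cite{LPW,Norris}, applied to the only closed class, and it does not require aperiodicity.

\begin{fact}
A finite Markov chain in which some state is reachable from every state has a unique stationary distribution $\pi$, and that state has positive probability. Let $S$ be a set of states. From any initial state, the fraction of time spent in $S$ tends to $\pi(S)$ almost surely. If $\pi(S)>0$ and the chain starts from $\pi$ conditioned on $S$, then the expected time to return to $S$ is $1/\pi(S)$.
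\end{fact}

\section{The Class of Algorithms $\SCU(q,s)$}
\label{sec:class}

Let $q\ge0$ and $s\ge1$. A method call of an algorithm in $\SCU(q,s)$ has the following form.
\begin{enumerate}
\item \emph{Preamble.} Take $q$ steps that do not modify the register $R$.
\item \emph{Scan.} Read $R,R_1,\dots,R_{s-1}$, in an order fixed by the algorithm. Let $v$ be the value read from $R$, and compute a proposal $v'$.
\item \emph{Validation.} Perform $\mathrm{CAS}(R,v,v')$. Return if it succeeds, and otherwise go back to the scan.
\end{enumerate}
The scan and the validation form the \emph{loop}. As in~\cite{ACS}, proposals are made unique, say by timestamps, so $R$ never returns to an earlier value. We call a successful validation a \emph{success}.

An \emph{attempt} consists of the steps of one process from the scan's read of $R$ through the following validation, inclusive. Let $k$ be the number of these steps. Thus $k=2$ if $R$ is scanned last, and $k=s+1$ if it is scanned first. A process is \emph{ready} if its next step begins an attempt. An attempt fails if and only if another process has a success between its first and last steps. In particular,
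\begin{equation}
\text{a success occurs during every complete attempt, possibly at its last step.}
\tag{$*$}\label{eq:star}
\end{equation}

\section{Analysis of the Class $\SCU(q,s)$}
\label{sec:analysis}

\begin{theorem}
\label{thm:main}
Consider an algorithm in $\SCU(q,s)$ that scans $R$ last, which is no restriction if $s=1$. Under the uniform stochastic scheduler, for every $n\ge1$ and every process $p_i$,
\[
W\le q+3(s+1)(\sqrt n+2)=O(q+s\sqrt n),
\qquad
W_i=nW=O\bigl(n(q+s\sqrt n)\bigr).
\]
\end{theorem}

\paragraph{Proof Strategy.}
Lemmas~\ref{lem:fair} and~\ref{lem:count} express both latencies through the average number of attempts per success. Lemma~\ref{lem:birthday} bounds this number by a birthday time. All three lemmas hold for every scan order.

\subsection{Markov Chain Representation}

The \emph{state} records the position of each process in its code and, for each attempt in progress, whether a success has occurred since it began. This is a finite Markov chain, which does not depend on the inputs. From any state, let $p_1$ run alone until it returns, then $p_2$, and so on. Each of them does return, by~\eqref{eq:star}, and we reach the state in which all processes are at the start of a call. So there is a unique stationary distribution $\pi$. Renaming processes preserves the transition probabilities, and hence preserves $\pi$.

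The Fact also applies to the chain of pairs (state, process scheduled next). Thus each kind of step has a \emph{frequency}, which is both its stationary probability and its long-run share of all steps. We need two parameters:
\[
\mu=\text{the frequency of successes},
\qquad
\rho=\Pr\nolimits_\pi[\,p_i\text{ is ready}\,].
\]
We have $\mu>0$, since a success can be reached from every state. By symmetry $\rho$ does not depend on $i$, so it is also the frequency of steps that begin an attempt.

\begin{lemma}
\label{lem:fair}
From any initial state, $W=1/\mu$ and $W_i=nW$ almost surely. These are also the stationary expected gaps between successes of the system and of $p_i$, respectively.
\end{lemma}
\begin{proof}
Successes have frequency $\mu$, and by symmetry those of $p_i$ have frequency $\mu/n$. Apply the Fact.
\end{proof}

\subsection{System Latency Bound}

\begin{lemma}
\label{lem:count}
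Preamble steps have frequency $q\mu$, and loop steps have frequency $(s+1)\rho$. Consequently,
\[
W=q+(s+1)\,\rho/\mu .
\]
\end{lemma}
\begin{proof}
Up to a bounded additive error, each process has at all times taken $q$ preamble steps per success, and $s+1$ loop steps per attempt begun. This gives the two frequencies. They sum to $1$, and we divide by $\mu$.
\end{proof}

Let $B_k$ be the first time at which some process has been scheduled $k$ times. This is the waiting time for a $k$-fold birthday in a year of $n$ days.

\begin{lemma}
\label{lem:birthday}
For every integer $L\ge1$, we have $\rho\cdot\Pr[B_k\le L]\le L\mu$.
\end{lemma}
\begin{proof}
Draw the initial state from $\pi$, and let $p_J$ be the process scheduled at time $B_k$. The pair $(B_k,J)$ is a function of the schedule, which is independent of the initial state. Hence
\[
\Pr[\,B_k\le L\text{ and $p_J$ is initially ready}\,]
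=\sum_{i=1}^n\Pr[B_k\le L,\ J=i]\cdot\rho
=\rho\cdot\Pr[B_k\le L].
\]
On this event, the first $k$ steps of $p_J$ form a complete attempt. By~\eqref{eq:star}, one of the first $L$ steps of the system is then a success. Each step is a success with probability $\mu$, so the event has probability at most $L\mu$.
\end{proof}

\paragraph{Final argument.}
When $R$ is scanned last, $k=2$. For $L=\lceil\sqrt n\rceil+1$,
\[
\Pr[B_2>L]=\prod_{j=1}^{L-1}\Bigl(1-\frac jn\Bigr)\le e^{-L(L-1)/(2n)}\le e^{-1/2}<\frac23 .
\]
Lemma~\ref{lem:birthday} gives $\rho/\mu\le3L\le3(\sqrt n+2)$. Together with Lemmas~\ref{lem:fair} and~\ref{lem:count}, this proves Theorem~\ref{thm:main}. \qed

\medskip
The degenerate class $\SCU(q,0)$ of~\cite{ACS} has no loop. Each process gets a $1/n$ share of the steps and returns after every $q$ of them, so $W=q$ and $W_i=nq$. Crashes also need no new argument.

\begin{corollary}
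\label{cor:crash}
Suppose that, from some step on, exactly $n'\ge1$ processes are alive and are scheduled uniformly. Then Theorem~\ref{thm:main} holds for these processes, with $n'$ in place of $n$.
\end{corollary}
\begin{proof}
From that step on, the survivors follow the chain for $n'$ processes. By Lemma~\ref{lem:fair}, the latencies do not depend on the state in which this chain starts.
\end{proof}

\section{Other Scan Orders}
\label{sec:orders}

We now show that Theorem~\ref{thm:main} cannot be extended to other scan orders, and find the bounds that hold instead. The scheduler is still uniform, and $W_i=nW$ by Lemma~\ref{lem:fair}, so we only discuss $W$.

\subsection{General Bound for $\SCU(q,s)$}

\begin{theorem}
\label{thm:general}
For an algorithm in $\SCU(q,s)$ whose attempts have $k$ steps,
\[
\max\{q,\ \E B_k\}\le W\le q+4(s+1)\,\E B_k,
\qquad\text{and}\qquad
\E B_k\ge\tfrac18\,k\,n^{1-1/k}.
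\]
For fixed $s$, we have $W=\Theta(q+n^{1-1/k})$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:count} gives $W\ge q$. A success dooms all attempts in progress, so the next success requires some process to take $k$ further steps. The schedule after a success is again uniform, so the expected gap $W$ is at least $\E B_k$.

For the upper bound, let $L=\lfloor2\,\E B_k\rfloor$. Markov's inequality gives $\Pr[B_k\le L]\ge1/2$. Then $\rho/\mu\le2L\le4\,\E B_k$ by Lemma~\ref{lem:birthday}, and we apply Lemma~\ref{lem:count}.

Next, let $x=kn^{1-1/k}/(2e)$. Any $k$ given steps all go to the same process with probability $n^{1-k}$, so
\[
\Pr[B_k\le x]\le\binom{\lfloor x\rfloor}{k}n^{1-k}\le\Bigl(\frac{ex}{k}\Bigr)^kn^{1-k}=2^{-k}\le\frac14 .
\]
Thus $\E B_k\ge3x/4\ge kn^{1-1/k}/8$. The last claim follows from the theorem of Klamkin and Newman~\cite{KN} that, for fixed $k$ and $n\to\infty$, $\E B_k\sim(k!)^{1/k}\,\Gamma(1+1/k)\,n^{1-1/k}$.
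\end{proof}

For example, the loop ``read $R$; read $R_1$; CAS on $R$'' is in $\SCU(0,2)$ and follows the pseudocode of~\cite{ACS}. Its system latency is at least $\frac38n^{2/3}$, which is not $O(\sqrt n)$. The same lower bound of order $n^{2/3}$ applies whenever $k\ge3$.

\subsection{Scanning $R$ First}
\label{sec:first}

For the order printed in~\cite{ACS}, we also determine the dependence on $s$.

\begin{theorem}
\label{thm:first}
For an algorithm in $\SCU(q,s)$ that scans $R$ first, and every $n\ge1$,
\[
\max\bigl\{q,\ \tfrac18(s+1)\,n^{s/(s+1)}\bigr\}\le W\le2q+180\,(s+1)\,n^{s/(s+1)}.
\]
\end{theorem}
\begin{proof}
Here $k=s+1$, and the lower bound is in Theorem~\ref{thm:general}. With $\delta=30kn^{-1/k}$, the upper bound reads $W\le2q+6n\delta$.

We first dispose of two cases. By~\eqref{eq:star}, a process begins at most one attempt between consecutive successes. So $\rho\le n\mu$ and $W\le q+kn$, which suffices if $\delta>k$. If $q\mu>1/2$, then $W<2q$. Assume from now on that $\delta\le k$ and $q\mu\le1/2$.

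Draw the initial state from $\pi$, and let $Y$ count the processes whose next step is in the loop. By Lemma~\ref{lem:count}, $\E Y=n(1-q\mu)\ge n/2$. Since $Y\le n$, it follows that $\Pr[Y\ge n/4]\ge1/3$. Generate the schedule by giving the processes independent Poisson clocks of rate $1$. The order in which the clocks ring is a uniform schedule, independent of the ringing times. So the expected number of successes in the time interval $I=(k,k+\delta]$ is $n\delta\mu$.

Fix an initial state with $Y\ge n/4$. For each of these $Y$ processes $p_i$, let $d_i<k$ be the number of steps left in its attempt in progress, with $d_i=0$ if it is ready. Call $p_i$ \emph{lucky} if it takes exactly $d_i$ steps in $(0,k]$ and exactly $k$ steps in $I$. These events are independent, and each has probability
\[
e^{-k}\frac{k^{d_i}}{d_i!}\cdot e^{-\delta}\frac{\delta^k}{k!}
\ \ge\ e^{-2k}\Bigl(\frac\delta k\Bigr)^k
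=\frac{(30/e^2)^k}{n}\ \ge\ \frac{16}{n}.
\]
The number of lucky processes therefore has mean $z\ge4$ and variance at most $z$. By Chebyshev's inequality, it is at least $2$ with probability at least $1-z/(z-1)^2\ge5/9$.

At most one of the attempts in progress at time $0$ can succeed. So, out of two lucky processes, one is ready at time $k$: either it was ready and has not moved, or its attempt has failed. That process makes a complete attempt within $I$, and by~\eqref{eq:star} there is a success in $I$. Hence $n\delta\mu\ge\frac13\cdot\frac59>\frac16$, that is, $W<6n\delta$.
\end{proof}

\section{Discussion}

Under the uniform scheduler, the exponent of $n$ in the latency of a retry loop is set by the number of steps from the read of $R$ to the CAS. Steps taken before that read cost at most a linear factor. This distinction matters for algorithms that must read $R$ first, because they use the CAS to validate the rest of the scan. They still serve all processes at the same rate, but for $s\ge2$ their latency grows faster than $\sqrt n$.

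Our bounds concern long-run averages, and we have not studied the tail of a single operation's latency. It would also be interesting to know how far Lemma~\ref{lem:birthday} can be taken for non-uniform schedulers, where a preamble may make the probability of being ready differ between processes.

\begin{thebibliography}{9}

\bibitem{ACS}
D.~Alistarh, K.~Censor-Hillel, and N.~Shavit.
Are lock-free concurrent algorithms practically wait-free?
arXiv:1311.3200v2, 2013. Also in \emph{Proc.\ STOC}, pages 714--723, 2014, and \emph{J.~ACM}, 63(4), 2016.

\bibitem{ASV}
D.~Alistarh, T.~Sauerwald, and M.~Vojnovi\'c.
Lock-free algorithms under stochastic schedulers.
In \emph{Proc.\ PODC}, pages 251--260, 2015.

\bibitem{ART}
A.~Atalar, P.~Renaud-Goud, and P.~Tsigas.
Analyzing the performance of lock-free data structures: A conflict-based model.
arXiv:1508.03566, 2015.

\bibitem{Bender}
M.~A. Bender, G.~E. Blelloch, M.~Farach-Colton, Y.~Hu, R.~Johnson, R.~Oshman, and R.~Zhou.
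Fast concurrent primitives despite contention.
arXiv:2604.14530, 2026.

\bibitem{Holst}
L.~Holst.
On birthday, collectors', occupancy and other classical urn problems.
\emph{International Statistical Review}, 54:15--27, 1986.

\bibitem{KN}
M.~S. Klamkin and D.~J. Newman.
Extensions of the birthday surprise.
\emph{J.~Combinatorial Theory}, 3:279--282, 1967.

\bibitem{LPW}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer.
\emph{Markov Chains and Mixing Times}.
American Mathematical Society, 2009.

\bibitem{Norris}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\end{thebibliography}
\end{document}
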